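# Convergence and divergence of closed-form density expansions for analytic scalar diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihoods and contrasts for discretely observed diffusions are often computed from Aït-Sahalia's closed-form expansion of the transition density in powers of the sampling interval. We determine when this series converges, for every scalar diffusion with real-analytic drift and positive real-analytic volatility. Each model has a critical interval $\Delta^*\in[0,\infty]$: the series converges everywhere below it and diverges almost everywhere above it. We give a formula for $\Delta^*$, and a Fredholm determinant that parametrizes all models with $\Delta^*>0$ after the Lamperti transform. The divergence is factorial exactly when an associated Schrödinger potential is not monodromy-free. For algebraic coefficients, convergence is decided by an explicit test on the poles and growth of this potential. Below $\Delta^*$, the sum is the true density if and only if the transformed state space is the whole line. For the Cox–Ingersoll–Ross model, $\Delta^*>0$ exactly when $4\kappa\alpha/\sigma^2$ is an odd integer. If a compact parameter set contains such a point, adding terms drives the minimizer of the limiting least squares contrast to these values, whatever the true parameter.

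**Keywords:** Diffusion processes; Closed-form expansion; Hermite expansion; Minimum contrast; Heat kernel; Trivial monodromy.

## 1 Introduction

Inference for a diffusion sampled at low frequency, with or without measurement errors, rests on its transition density. Consider the stochastic differential equation

$$dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t \tag{1}$$

on an open interval $\mathcal X$, observed at the dates $i\Delta$ with $\Delta>0$ fixed. The transition density $\Pi_\theta$ is seldom explicit, and a standard substitute is the expansion of Aït-Sahalia [1, 2]. For noisy observations, El Kolei and Navarro [9] insert its Hermite form in a deconvolution contrast. They justify their estimator by letting the order $K$ of the expansion tend to infinity at fixed $\Delta$.

Two different series are involved in such arguments. The convergence theorem of [2], on which [9] relies, concerns a Hermite series whose coefficients are exact conditional moments. These moments are themselves unknown. The closed-form formula is obtained by expanding them in powers of $\Delta$ and collecting terms, and the theorem does not cover this step. Later closed-form expansions are justified as $\Delta\to0$ (see [3, 18, 25]). At fixed $\Delta$, convergence of the closed-form series is the starting point of the analysis of approximate maximum likelihood in [6, (2.7)–(2.8)]. It is therefore important to know for which models it holds.

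The same series is known in mathematical physics as the heat kernel, or Schwinger–DeWitt, expansion, and is regarded there as divergent in general. The closest earlier work is that of Slobodenyuk [23, 24]. He found, case by case, several potentials for which it converges only at special values of a coupling constant, and he argued that it diverges for polynomial potentials of degree above two. Iliev [15] determined the potentials for which the series terminates. Hargé [14] proved Borel summability for a class of entire potentials. To our knowledge, no necessary and sufficient condition for convergence was available.

In this paper we give such a condition for all scalar models with analytic coefficients. Kovalevskaya [17] observed that the Taylor series in time of a solution of the free heat equation converges only for entire initial data of restricted growth. We show that a criterion of the same kind governs the closed-form expansion, after an invertible nonlinear change of the unknown. This gives the exact radius of convergence and the list of all convergent models. It also shows that the series diverges at every $\Delta>0$ for the usual nonlinear models of finance. These results contradict neither the convergence of the exact Hermite series nor the accuracy of a few terms when $\Delta$ is small.

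The proofs use classical tools. These are the link between heat and wave kernels [13, 16], the Gelfand–Levitan equation [11] with the kernel used in [20], Dyson's determinant formula [8], and the Ramis–Sibuya method for bounding asymptotic coefficients (see [4]). The idea that convergence of a formal eigenfunction forces a potential to be meromorphic is familiar from [21].

Section 2 recalls the expansion. Section 3 states the general results, and Section 4 makes them explicit for algebraic coefficients. Section 5 treats standard models and the consequences for estimation. The proofs are gathered in Section 6.

## 2 The closed-form expansion of the transition function

### 2.1 Notations and assumptions

We omit $\theta$ until Subsection 5.2. "Almost every" refers to Lebesgue measure, and $C$ is a constant that may change from line to line. For an entire function $f(s)=\sum f_ns^n/n!$, we set

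$$T(f)=\limsup_{r\to\infty}\frac{\log^+\max_{|s|=r}|f(s)|}{r^2}=\frac12\limsup_{n\to\infty}\Big(\frac{|f_n|}{\sqrt{n!}}\Big)^{2/n}. \tag{2}$$

The second equality is the classical formula for the type at order two. If a power series $f$ is not entire, we set $T(f)=\infty$.

**A 1. Analyticity:** *The functions $b$ and $\sigma$ are real-analytic on $\mathcal X$, and $\sigma>0$.*

No ergodicity or growth condition is imposed. If the process can reach an endpoint of $\mathcal X$, it is killed there.

### 2.2 The expansion in powers of the sampling interval

Let $\rho$ be the Lamperti transform, a primitive of $1/\sigma$. The process $U=\rho(X)$ lives on $I=\rho(\mathcal X)$ and satisfies $dU_t=\mu(U_t)dt+dW_t$, where $\mu\circ\rho=b/\sigma-\sigma'/2$. Let $p_\Delta(x,y)$ be its transition density, $M$ a primitive of $\mu$, and $g_\Delta$ the $\mathcal N(0,\Delta)$ density. The *potential* of the model is

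$$V=\mu^2+\mu'.$$

Set $a_0=1$. For $k\ge1$, let $a_k(x,y)$ be the unique solution, regular at $y=x$, of

$$k\,a_k+(y-x)\,\partial_ya_k=\tfrac12\big(\partial_y^2-V(y)\big)a_{k-1}. \tag{3}$$

In the notation of [1, 2], $a_k=c_k/k!$. The closed-form approximations of order $K$ are

$$p^K_\Delta(x,y)=e^{M(y)-M(x)}g_\Delta(y-x)\sum_{k=0}^Ka_k(x,y)\Delta^k,\qquad \Pi^K(\Delta,\xi,\xi')=\frac{p_\Delta^K(\rho(\xi),\rho(\xi'))}{\sigma(\xi')}.$$

We therefore study the series

$$Q(\Delta,x,y)=\sum_{k\ge0}a_k(x,y)\Delta^k. \tag{4}$$

## 3 Convergence of the sequence of approximations

### 3.1 Notations

Define polynomials in $V$ and its derivatives by

$$2m_1=V,\qquad 2m_{n+1}=-m_n'-\sum_{0<j<n}m_jm_{n-j}. \tag{5}$$

Equivalently, $w=\sum_{n\ge1}m_n\lambda^{-n}$ is the formal solution of the Riccati equation $w'+2\lambda w+w^2=V$. For $x\in I$, put

$$\varphi_x(s)=-\frac12\sum_{n\ge1}m_n(x)\frac{(-s)^n}{n!}.$$

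Up to normalization, $\varphi_x'$ is the $A$-function of Simon [22]. For any $\varphi$ analytic at $0$, define the Fredholm determinant

$$\tau_\varphi(z)=1+\sum_{n\ge1}\frac{z^n}{n!}\int_{[0,1]^n}\det\Big[\varphi\big(z|t_i-t_j|\big)-\varphi\big(z(t_i+t_j)\big)\Big]_{i,j\le n}dt. \tag{6}$$

By Hadamard's inequality, $\tau_\varphi$ is analytic at $0$, and it is entire if $\varphi$ is.

We call $V$ *monodromy-free* if it extends meromorphically to $\mathbb C$ and, for every $\lambda\in\mathbb C$, all solutions of $\psi''=(V+\lambda^2)\psi$ are meromorphic on $\mathbb C$. By a theorem of Duistermaat and Grünbaum [7, Proposition 3.3], a meromorphic $V$ has this property if and only if each pole $z_0$ admits an integer $\nu\ge1$ such that

$$V(z)=\frac{\nu(\nu+1)}{(z-z_0)^2}+\sum_{j\ge0}v_j(z-z_0)^j,\qquad v_1=v_3=\dots=v_{2\nu-1}=0. \tag{7}$$

### 3.2 The critical sampling interval

**Theorem 3.1.** *Under **A** 1, $T(\varphi_x)$ does not depend on $x\in I$. Set*

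$$\Delta^*=\frac1{2T(\varphi_x)}\in[0,\infty].$$

*(i) For $|\Delta|<\Delta^*$, the series (4) converges absolutely and locally uniformly on $I^2$.*

*(ii) For every $x\in I$ and almost every $y\in I$, its radius of convergence is exactly $\Delta^*$.*

For the Ornstein–Uhlenbeck drift $\mu(x)=-\kappa x$ with $\kappa>0$, the explicit Gaussian density gives $\Delta^*=\pi/\kappa$. The next theorem lists all the potentials with $\Delta^*>0$.

**Theorem 3.2.** *Fix $x\in\mathbb R$. The map $V\mapsto\varphi_x$ is a bijection from the real-analytic germs at $x$ onto the real-analytic germs at $0$ that vanish at $0$. Its inverse is*

$$V(x+z)=-2\,(\log\tau_\varphi)''(z). \tag{8}$$

*Hence, under **A** 1 and for $x\in I$, we have $\Delta^*>0$ if and only if $V$ is given by (8) for an entire $\varphi$ with $\varphi(0)=0$ and $|\varphi(s)|\le Ce^{C|s|^2}$. In that case $|\tau_\varphi(z)|\le Ce^{C|z|^4}$.*

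The corresponding drifts are $\mu=\psi'/\psi$, where $\psi$ is a positive solution of $\psi''=V\psi$. Both theorems are proved in Subsection 6.3.

### 3.3 The rate of divergence and the value of the sum

The main obstruction to convergence can be read directly on $V$.

**Theorem 3.3.** *Assume **A** 1.*

*(i) If $V$ is monodromy-free, then $(|a_k|/k!)^{1/k}\to0$ locally uniformly on $I^2$.*

*(ii) Otherwise $\Delta^*=0$ and, for every $x$ and almost every $y$,*

$$0<\limsup_{k\to\infty}\big(|a_k(x,y)|/k!\big)^{1/k}<\infty .$$

*(iii) Let $V$ be monodromy-free with set of poles $\mathcal P$. Then $\Delta^*>0$ provided that*

$$\#\{z\in\mathcal P:|z|\le r\}=O(r^2),\qquad |V(z)|\le C\big(1+|z|^2+\operatorname{dist}(z,\mathcal P)^{-2}\big). \tag{9}$$

The proof is in Subsection 6.4. A convergent expansion may still have the wrong limit.

**Theorem 3.4.** *Assume **A** 1 and $0<\Delta<\Delta^*$. Then $\lim_Kp^K_\Delta=p_\Delta$ on $I^2$ if and only if $I=\mathbb R$.*

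The proof is in Subsection 6.5.

## 4 Expression of the criterion for algebraic diffusions

Most parametric models have algebraic coefficients, such as rational functions and rational powers of the state. For these, $\varphi_x$ need not be computed.

**Theorem 4.1.** *Assume **A** 1, with $b$ and $\sigma$ algebraic. Then $\Delta^*>0$ if and only if $V$ extends to a function of one of the following kinds and satisfies (7) at every pole:*

1. *a rational function that is $O(|z|^2)$ at infinity;*
2. *a rational function of $e^{cz}$, for some $c\in\mathbb C\setminus\{0\}$, that is bounded as $\operatorname{Re}(cz)\to\pm\infty$;*
3. *an elliptic function.*

Modulo periods there are finitely many poles, so the test is finite. The proof is in Subsection 6.6. Monodromy-free potentials of these kinds have been studied in the theory of integrable systems (see [7, 12, 19]).

## 5 Application to standard models

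### 5.1 Examples

**Proposition 5.1.** *Let $\kappa,\alpha,\sigma,\gamma,\nu$ be positive constants.*

*(a) If $\mu$ extends to an entire function, then $\Delta^*>0$ if and only if $\mu$ is affine. Thus $\Delta^*=0$ for a polynomial drift of degree at least two with constant volatility, and for the logistic model $dX=\kappa X(\alpha-X)dt+\sigma X\,dW$.*

*(b) For the Cox–Ingersoll–Ross (CIR) model $dX=\kappa(\alpha-X)dt+\sigma\sqrt X\,dW$, we have $\Delta^*>0$ if and only if $\delta=4\kappa\alpha/\sigma^2$ is an odd integer. Even then, the limit for $\Delta<\Delta^*$ is not the transition density.*

*(c) For $dX=\kappa(\alpha-X)dt+\sigma X^\gamma dW$ with $\gamma\ne1/2$, we have $\Delta^*=0$.*

*(d) For the model $dX=(\alpha_{-1}X^{-1}+\alpha_0+\alpha_1X+\alpha_2X^2)dt+\sigma X^{3/2}dW$ of [1] with $\alpha_{-1}\neq0$, we have $\Delta^*=0$.*

*(e) For $dX=-\nu\tanh(X)dt+dW$, we have $\Delta^*>0$ if and only if $\nu$ is an integer. The limit for $\Delta<\Delta^*$ is then the transition density.*

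The special values in (b) and (e) agree with those found in [23, 24].

One may also keep the Hermite form, as in [9], and expand each coefficient separately. The first nonconstant coefficient is proportional to $\mathbb E[U_\Delta-x\mid U_0=x]$. Its Taylor series is $\sum_{k\geq1}f_k(x)\Delta^k$, where $f_k=\mathcal A^k(\mathrm{id})/k!$ and $\mathcal A=\frac12\partial^2+\mu\partial$.

**Proposition 5.2.** *Let $\mu$ be rational. Suppose that it grows faster than linearly at infinity, or has a multiple pole, or has a simple pole whose residue is not a positive integer. Then $\sum f_k(x)\Delta^k$ has radius of convergence zero for almost every $x\in I$.*

This covers nonlinear polynomial drifts with constant volatility, model (d), and the CIR model when $\delta$ is not an odd integer. Both propositions are proved in Subsection 6.7.

### 5.2 Behavior of the contrast

Up to an additive constant, the large-sample limit of the contrast of [9] is $\|\Pi_\theta-\Pi_{\theta_0}\|_f^2$. Here $\|h\|_f^2=\iint_Ah(\xi,\xi')^2f_{\theta_0}(\xi)\,d\xi\, d\xi'$, $f_{\theta_0}$ is the stationary density, and $A\subset\mathcal X^2$ is a compact rectangle with nonempty interior. The closed-form version of this contrast is

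$$\Gamma^K(\theta)=\|\Pi^K_\theta-\Pi_{\theta_0}\|_f^2 .$$

**Corollary 5.1.** *Under **A** 1, let $\Delta>\Delta^*(\theta)$. Then $\sup_K\Gamma^K(\theta)=\infty$, and $\sup_K|\Pi^K_\theta(\Delta,X_0,X_\Delta)|=\infty$ almost surely.*

*Proof.* The second claim follows from Theorem 3.1(ii). If $\Gamma^K(\theta)$ were bounded, then $a_k\Delta^k$ would be bounded in $L^2$ on a rectangle. The series $\sum|a_k|\Delta_1^k$ would then converge almost everywhere on it for $\Delta^*<\Delta_1<\Delta$, contrary to Theorem 3.1(ii). □

In the CIR model we can also locate the minimizer.

**Proposition 5.3.** *Consider the CIR model with $\theta=(\kappa,\alpha,\sigma)$ in a compact set $\Theta\subset(0,\infty)^3$ that contains a point where $\delta$ is an odd integer. Fix any $\Delta>0$ and $\theta_0\in\Theta$, and let $\theta^K$ minimize $\Gamma^K$ over $\Theta$. Then*

$$\operatorname{dist}\big(\delta(\theta^K),\,2\mathbb Z+1\big)\le C^K/K!\,.$$

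In particular, $\theta^K$ does not tend to $\theta_0$ when $\delta(\theta_0)$ is not an odd integer. The proof is in Subsection 6.8.

## Conclusion

For analytic scalar diffusions, convergence of the closed-form expansion at a fixed sampling interval is exceptional. It requires a monodromy-free potential, and below $\Delta^*$ the limit is correct only when the transformed state space is $\mathbb R$. In other cases, an asymptotic theory in which $K$ grows at fixed $\Delta$ cannot rest on convergence of the partial sums to the density. We have not treated the endpoint $\Delta=\Delta^*$ or multivariate diffusions. Outside the algebraic class, the growth condition (9) is only shown to be sufficient, and the exact criterion is that of Theorem 3.2.

## 6 Proofs

### 6.1 Preliminary results

Let $\Omega\subset\mathbb C$ be a bounded convex neighborhood of a compact subinterval of $I$, on which $V$ is holomorphic and bounded. Throughout, $d=y-x$. With $u=(s+d)/2$ and $v=(s-d)/2$, define the Riemann function

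$$R(s,x,y)=\sum_{n\ge0}(-uv)^n\iint\prod_{i=1}^nV(x+t_iu-t_i'v)\,dt\,dt',$$

where $t$ and $t'$ both range over the simplex $0<t_1<\dots<t_n<1$. The series is holomorphic on the convex set $\mathcal D$ where $x$, $y$ and $(x+y\pm s)/2$ lie in $\Omega$. It is the Picard series for $\partial_u\partial_vR=-V(x+u-v)R$, with $R=1$ when $uv=0$.

Exchanging $t$ and $t'$ shows that $R$ is even in $s$. The substitution $(t,t')\mapsto(1-t',1-t)$, with the indices reversed, shows that it is symmetric in $(x,y)$. Writing partial derivatives as subscripts, we obtain

$$R_{ss}=R_{yy}-V(y)R=R_{xx}-V(x)R,\qquad R(\pm d,x,y)=1. \tag{10}$$

By evenness, $R=B(\zeta;x,y)$ with $\zeta=(s^2-d^2)/2$ and $B$ holomorphic near $\{0\}\times\Omega^2$. The first equation in (10) becomes $2\zeta B_{\zeta\zeta}+2B_\zeta+2dB_{\zeta y}=B_{yy}-V(y)B$. Comparing powers of $\zeta$ gives (3). Hence

$$B(\zeta;x,y)=\sum_{k\ge0}a_k(x,y)\frac{\zeta^k}{k!}. \tag{11}$$

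In particular $a_k$ is symmetric, and $|a_k|\le C^{k+1}k!$ on compact subsets of $\Omega^2$.

**Lemma 6.1.** *Let $W_n=c^n(n!)^\beta$ with $c>0$ and $\beta\in\{1/2,1\}$. The formal series $f=\sum_{n\ge0}f_n\lambda^{-n}$ with $f_n=O(W_n)$ form an algebra, which contains $1/f$ whenever $f_0\ne0$.*

*Proof.* We have $\epsilon_n:=\sum_{0<j<n}W_jW_{n-j}/W_n=\sum_{0<j<n}\binom nj^{-\beta}\to0$. This settles products. If $f_0=1$ and $h=1/f$, then $h_n=-f_n-\sum_{0<j<n}f_jh_{n-j}$. Thus $|h_n|/W_n\le C+C\epsilon_n\max_{j<n}|h_j|/W_j$, and $h_n/W_n$ is bounded. □

Write $\hat f(t)=\sum f_nt^n/n!$. By Lemma 6.1 and (2), products and inverses preserve each of the following properties: $\hat f$ converges near $0$; $\hat f$ is entire; $T(\hat f)\le T_0$. The series $\lambda^{-1}fh$ corresponds to the convolution $\hat f*\hat h(t)=\int_0^t\hat f(t-t')\hat h(t')dt'$.

**Lemma 6.2.** *Let $f_k$ be holomorphic on a fixed disc centered at $x_0\in\mathbb R$, with $|f_k|\le C^{k+1}k!$. If $x_0$ is a density point of a measurable real subset $E$ of this disc, then*

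$$|f_k(x_0)|+|f_k'(x_0)|\le e^{o(k)}\Big(\sup_E|f_k|+k^{-k/2}\Big).$$

*Proof.* Let $P_k$ be the Taylor polynomial of degree $2k$ of $f_k$ at $x_0$, and let $J_k=[x_0-1/k,x_0+1/k]$. For large $k$, Cauchy's estimates give $|f_k-P_k|\le C^kk!\,k^{-2k}\le k^{-k/2}$ on $J_k$. The Remez inequality [5, Theorem 5.1.1] states that

$$\sup_{J_k}|P_k|\le \mathsf T_{2k}\Big(\frac{2|J_k|}{|E\cap J_k|}-1\Big)\sup_{E\cap J_k}|P_k|,$$

where $\mathsf T_{2k}$ is the Chebyshev polynomial. Its argument tends to $1$, so the factor is $e^{o(k)}$. Finally, Markov's inequality gives $|P_k'(x_0)|\le4k^3\sup_{J_k}|P_k|$. □

**Lemma 6.3.** *The series $\varphi_x$ converges near $0$, and for small $s$ and $d$,*

$$(R_x-R_s)(s,x,y)=2\int_d^s\varphi_x'(t-s)R(t,x,y)\,dt. \tag{12}$$

*If $B(\cdot;x,y)$ and $B_x(\cdot;x,y)$ are entire for one $y\in I$, then $\varphi_x$ is entire. If they have exponential type at most $2T_0$, then $T(\varphi_x)\le T_0$.*

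*Proof.* Fix $y$. Define $r=\sum r_n(x)\lambda^{-n}$ by

$$\hat r(t)=R(d+t,x,y)=B(td+t^2/2;x,y).$$

Then $r_0=1$, and the equation in $x$ in (10) gives $r''+2\lambda r'=Vr$, where primes denote $\partial_x$. So $r'/r$ solves the formal Riccati equation and has no constant term. Therefore

$$r'/r=w=\sum_{n\geq1}m_n(x)\lambda^{-n},\qquad \hat w(t)=-2\varphi_x(-t).$$

Moreover,

$$\partial_x\hat r(t)=(R_x-R_s)(d+t,x,y)=(B_x-tB_\zeta)(td+t^2/2;x,y).$$

The three assertions on $\varphi_x$ now follow from Lemma 6.1. Identity (12) is $r'=wr$ written as a convolution. □

### 6.2 Reconstruction of the potential

**Lemma 6.4.** *Fix $x\in I\cap\Omega$, and write $\varphi=\varphi_x$ and $\tau=\tau_\varphi$.*

*(a) Formula (8) holds near $z=0$.*

*(b) Suppose that $\varphi$ is entire. Then $\tau(d)R(s,x,x+d)$ and $\tau(d)R_x(s,x,x+d)$ are entire in $(s,d)$, and $R$ extends holomorphically to $\mathbb C\times\Omega^2$. Moreover, $V$ is monodromy-free.*

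*(c) If $T(\varphi)<T_1<\infty$, the three functions in (b) are $O(e^{T_1|s|^2})$, locally uniformly in the other variables. Moreover, $|\tau(z)|\le Ce^{C|z|^4}$.*

*Proof.* **Step 1: an integral equation.** Take $d>0$ small and write $R(s)$ for $R(s,x,x+d)$. Subtract (12) from the same identity at $-s$. Since $R$ and $R_x$ are even,

$$R_s(s)=-\int_{-d}^s\varphi'(s-t)R(t)\,dt+\int_s^d\varphi'(t-s)R(t)\,dt .$$

Integrate by parts, using $R(\pm d)=1$ and $\varphi(0)=0$. For $0\le s\le d$, the odd function $L=-R_s$ then satisfies the Gelfand–Levitan equation

$$L(s)+F(s,d)+\int_0^dF(s,t)L(t)\,dt=0,\qquad F(s,t)=\varphi(|s-t|)-\varphi(s+t). \tag{13}$$

For any continuous kernel $F$, let $\tau^F(d)$ be the Fredholm determinant of $\mathrm{Id}+F$ on $[0,d]$. Define the first minor

$$D^F(s,d)=\sum_{n\ge0}\frac1{n!}\int_{[0,d]^n}F\begin{pmatrix}s&t_1&\cdots&t_n\\ d&t_1&\cdots&t_n\end{pmatrix}dt ,$$

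where the integrand is the determinant of the values of $F$ with the indicated row and column arguments. Termwise differentiation gives $(\tau^F)'(d)=D^F(d,d)$. For small $d$ we have $\tau^F(d)\ne0$, and Fredholm's formula solves (13):

$$L(s)=-D^F(s,d)/\tau^F(d),\qquad L(d)=-(\log\tau^F)'(d). \tag{14}$$

Here $\tau^F=\tau$. By (11) and (3), $L(d)=-d\,a_1(x,x+d)=\frac12\int_x^{x+d}V$. This proves (a).

**Step 2: an entire kernel.** Let $\varphi$ be entire. Put $G(s,t)=\varphi(t-s)-\varphi(t+s)$ and $\omega(t)=\varphi(t)-\varphi(-t)$, so that

$$F(s,t)=G(s,t)+\omega(s-t)\mathbf 1_{t<s}.$$

By Lemma 6.1, the inverse of $f\mapsto f+\omega*f$ is $f\mapsto f+\chi*f$, where $\chi$ is entire and $T(\chi)\le T(\varphi)$. Apply this inverse to (13). We obtain the same equation with $F$ replaced by the entire kernel

$$N(\cdot,t)=G(\cdot,t)+\chi*G(\cdot,t),$$

which does not depend on $d$. Thus (14) also holds for $N$. Its second identity shows that $\tau^N=\tau$, and its first gives

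$$\tau(d)R(s,x,x+d)=\tau(d)+\int_d^sD^N(t,d)\,dt. \tag{15}$$

The right side is entire in $(s,d)$. By (12), so is $\tau R_x$.

**Step 3: monodromy.** By (a), $V$ is meromorphic on $\mathbb C$. Two integrations by parts and (10) show that

$$S(y)=\int_0^{y-x}R(s,x,y)\cosh(\lambda s)\,ds$$

solves $S''=(V+\lambda^2)S$ with $S(x)=0$ and $S'(x)=1$. Differentiating in $x$ gives a second solution, $\cosh(\lambda d)-\int_0^dR_x\cosh(\lambda s)\,ds$, which equals $1$ at $y=x$. Both are meromorphic in $y$ by Step 2. Hence $V$ is monodromy-free.

**Step 4: extension in both variables.** Let $h_0,h_1$ be entire. For $z\in\Omega$, consider the problem $h_{zz}=h_{ss}+V(z)h$ with $(h,h_z)=(h_0,h_1)$ at $z=x$. With $\ell=z-x$, it is equivalent to

$$h(s,z)=\frac{h_0(s+\ell)+h_0(s-\ell)}2+\frac12\int_{-\ell}^{\ell}h_1(s+t)\,dt+\frac12\int_x^zV(z')\int_{z'-z}^{z-z'}h(s+t,z')\,dt\,dz' .$$

Picard iteration along segments gives a holomorphic solution on $\mathbb C\times\Omega$, with

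$$|h(s,z)|\le C\sup_{|t|\le\operatorname{diam}\Omega}\big(|h_0|+|h_1|\big)(s+t). \tag{16}$$

By Step 2, the functions $R,R_y,R_x,R_{xy}$ at the point $(x,x)$ are entire in $s$. Solve the problem in the last variable, for $R$ and for $R_x$. Then solve it in the middle variable, with the last one as a parameter. The result is holomorphic on $\mathbb C\times\Omega^2$. It agrees with $R$ near $(0,x,x)$ by (10) and Cauchy–Kovalevskaya uniqueness, hence on all of $\mathcal D$. This completes (b).

**Step 5: growth.** Let $T(\varphi)<T_2<T_1$. Integrating along segments in the definition of $N$ gives

$$|N(s,t)|\le Ce^{T_2(|s|+|t|)^2}.$$

In $D^N(s,d)$, the variable $s$ enters only one row of each determinant. Hadamard's inequality therefore gives $|D^N(s,d)|\le C_re^{T_2(|s|+r)^2}$ for $|d|\le r$. The first claim of (c) follows from (15), (12) and (16).

For the second, let $|z|\le r$ with $r\geq1$. Expand $N(s,t)=\sum_j(s/2r)^jN_j(t)$, where $|N_j(t)|\le\Lambda:=e^{Cr^2}$ for $|t|\le r$. In the multilinear expansion of $\det[N(t_i,t_l)]_{i,l\le n}$, only distinct indices $j_1,\dots,j_n$ contribute, and their sum is at least $n(n-1)/2$. For $|t_i|\le r$ this gives

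$$|\det[N(t_i,t_l)]|\le n!\,\Lambda^n\sum_{\text{distinct}}2^{-(j_1+\dots+j_n)}\le n!\,(4\Lambda)^n\,2^{-n(n-1)/4}.$$

Hence $|\tau(z)|\le\sum_n(4r\Lambda)^n2^{-n(n-1)/4}\le e^{Cr^4}$. □

### 6.3 Proofs of Theorems 3.1 and 3.2

**Theorem 3.1.** Suppose that $T(\varphi_x)<T_1<\infty$ for some $x$. By Lemma 6.4(c), $B=O(e^{2T_1|\zeta|})$ locally uniformly on $\Omega^2$. Cauchy's estimates give the same bound for $B_x$. Since $\Omega$ may contain any compact subinterval of $I$, Lemma 6.3 gives $T(\varphi_{x'})\le T_1$ for all $x'\in I$. So $T(\varphi_x)$ is constant. From (11) we also obtain $|a_k|\le Ck!\,(2eT_1/k)^k$, locally uniformly on $\Omega^2$. This proves (i).

For (ii), by symmetry we may fix $y$ and vary $x$. Suppose that the radius exceeds $\Delta^*$ on a set of positive measure. Then there are $\Delta_1>\Delta^*$ and $C$ such that

$$E=\{x:|a_k(x,y)|\le C\Delta_1^{-k}\text{ for all }k\}$$

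has positive measure. Let $x_0\in I$ be a density point of $E$. By Lemma 6.2, $B(\cdot;x_0,y)$ and $B_x(\cdot;x_0,y)$ have exponential type at most $1/\Delta_1$. Lemma 6.3 gives $T(\varphi_{x_0})\le1/(2\Delta_1)$, that is, $\Delta^*\ge\Delta_1$. This is a contradiction. □

**Theorem 3.2.** Lemma 6.4(a) gives (8), and hence injectivity. For surjectivity, take a germ $\varphi$ with $\varphi(0)=0$ and define $V$ by (8).

By (5), $m_n$ is $(-1)^{n-1}2^{-n}V^{(n-1)}$ plus a polynomial in lower derivatives. So for each $n$ there is a polynomial potential $V_n$ whose image $\varphi^{[n]}$ agrees with $\varphi$ to order $n+2$. By (6), $\tau_{\varphi^{[n]}}$ and $\tau_\varphi$ agree to order $n+2$. By (8), $V_n$ and $V$ agree to order $n$. The image of $V$ therefore agrees with $\varphi^{[n]}$, and so with $\varphi$, to order $n+1$. As $n$ is arbitrary, this image is $\varphi$.

The remaining claims follow from Theorem 3.1 and Lemma 6.4(c). □

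### 6.4 Proof of Theorem 3.3

Translate a point of $I$ to $0$. A *wheel* of radius $r$ is the circle $|z|=r$ together with 32 radii, consecutive ones making an angle of at most $1/2$.

**Lemma 6.5.** *If $V$ is monodromy-free and $|V|\le h^2$ on a wheel of radius $r$, where $h>0$, then*

$$|m_n(0)|\le(4h)^{n+1}+11\,n!\,r^{-n-1}\qquad(n\ge1).$$

*Proof.* Write the ends of the radii as $z_j=-re^{-i\vartheta_j}$, with $0<\vartheta_{j+1}-\vartheta_j\le1/2$ and $\vartheta_{33}=\vartheta_1+2\pi$. Let $\psi_j$ solve $\psi''=(V+\lambda^2)\psi$ with $\psi_j(z_j)=1$ and $\psi_j'(z_j)=\lambda$. Take $\lambda$ in the sector

$$\Sigma_j=\{|\lambda|\ge4h,\ |\arg\lambda-\vartheta_j|\le1/2\},$$

where $\operatorname{Re}(\lambda e^{-i\vartheta_j})\ge\frac78|\lambda|$.

*Estimates on a radius.* Put $z=z_j+te^{-i\vartheta_j}$ for $0\le t\le r$. The function $w_j=\psi_j'/\psi_j-\lambda$ starts at $0$ and solves $w'=V-2\lambda w-w^2$. Thus

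$$\partial_t|w_j|\le h^2-\tfrac74|\lambda||w_j|+|w_j|^2 .$$

The right side is negative when $|w_j|=h^2/|\lambda|$. Hence $\psi_j$ has no zero on the radius, and

$$|w_j|\le h^2/|\lambda|\le|\lambda|/16,\qquad|\psi_j(0)|\ge e^{13r|\lambda|/16}. \tag{17}$$

The truncated series $\sum_{i\le n}m_i(z)\lambda^{-i}$ solves the Riccati equation up to $O(|\lambda|^{-n})$. Its difference $\varepsilon$ with $w_j$ therefore satisfies $\partial_t|\varepsilon|\le-|\lambda||\varepsilon|+O(|\lambda|^{-n})$ for large $|\lambda|$. Uniformly in $\Sigma_j$, it follows that

$$w_j(0,\lambda)=\sum_{i\le n}m_i(0)\lambda^{-i}+O(|\lambda|^{-n-1}). \tag{18}$$

*Comparison of adjacent radii.* The arc from $z_j$ to $z_{j+1}$ has length at most $r/2$. On it, Gronwall's lemma gives $|\lambda\psi_j|+|\psi_j'|\le2|\lambda|e^{17r|\lambda|/32}$. Since $V$ is monodromy-free, continuing $\psi_j$ along this arc or through the center gives the same function. We may thus evaluate the constant Wronskian of $\psi_j$ and $\psi_{j+1}$ at $z_{j+1}$ and at $0$. With (17), this yields

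$$|w_j(0,\lambda)-w_{j+1}(0,\lambda)|=\frac{|\psi_j'(z_{j+1})-\lambda\psi_j(z_{j+1})|}{|\psi_j(0)\psi_{j+1}(0)|}\le2|\lambda|e^{-r|\lambda|}\quad\text{on }\Sigma_j\cap\Sigma_{j+1}. \tag{19}$$

*Extraction of the coefficient.* By (18),

$$m_n(0)=\lim_{\Lambda\to\infty}\frac1{2\pi i}\sum_{j=1}^{32}\int_{|\lambda|=\Lambda,\ \vartheta_j\le\arg\lambda\le\vartheta_{j+1}}w_j(0,\lambda)\lambda^{n-1}d\lambda .$$

Each $w_j(0,\cdot)$ is holomorphic on $\Sigma_j$, so we can move the arcs to $|\lambda|=4h$. By (17), the new arcs contribute at most $(4h)^{n+1}$. By (19), the radial sides contribute at most $\frac{32}{\pi}\int_0^\infty t^ne^{-rt}dt\le11\,n!\,r^{-n-1}$. □

**Proof of (i).** There are wheels of arbitrarily large radius that avoid the poles. Lemma 6.5 gives $(|m_n(0)|/n!)^{1/n}\to0$, so $\varphi_0$ is entire. The claim follows from Lemma 6.4(b) and (11).

**Proof of (ii).** The upper limit is finite by (11). By symmetry, fix $y$, and suppose that it vanishes for a set of $x$ of positive measure. By Egorov's theorem, the convergence is uniform on a subset of positive measure. At a density point $x_0$ of this subset, Lemma 6.2 shows that $B$ and $B_x$ are entire in $\zeta$. Then $\varphi_{x_0}$ is entire by Lemma 6.3, and $V$ is monodromy-free by Lemma 6.4(b). This contradicts the hypothesis. In particular $\Delta^*=0$.

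**Proof of (iii).** Let $\varrho$ be large and $c>0$ small. The circles of radius $r\in[\varrho,2\varrho]$ passing within $c/\varrho$ of a pole correspond to a set of $r$ of measure $O(c\varrho)$. Choose $r$ outside this set. The radii passing within $c/\varrho$ of a pole correspond to a set of angles of measure at most

$$\frac{\pi c}{\varrho}\sum_{z\in\mathcal P,\ |z|\le3\varrho}\frac1{|z|}=O(c).$$

For $c$ small and independent of $\varrho$, we can choose a radius outside this set in each of 32 equal sectors. By (9), $|V|\le C\varrho^2$ on the resulting wheel. Lemma 6.5 with $\varrho=\sqrt n$ gives $|m_n(0)|\le C^n\sqrt{n!}$. Hence $T(\varphi_0)<\infty$. □

### 6.5 Proof of Theorem 3.4

The function $k_t(x,y)=e^{M(x)-M(y)}p_t(x,y)$ is the kernel of $e^{-tH/2}$. Here $H\ge0$ is the Friedrichs extension of $-\partial^2+V$, defined by closing the form

$$\mathcal E(f)=\int|f'-\mu f|^2=\int\big(|f'|^2+V|f|^2\big),\qquad f\in C_c^\infty(I).$$

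**The case $I=\mathbb R$.** Let $f\in C_c^\infty(\mathbb R)$. By (10), $h(s,y)=\frac12\int_{|x-y|<s}R(s,x,y)f(x)dx$ solves $h_{ss}=h_{yy}-Vh$ with initial data $(0,f)$. It is smooth and compactly supported in $y$, so it equals $H^{-1/2}\sin(s\sqrt H)f$. The spectral theorem gives the formula of [16],

$$e^{-\Delta H/2}=2\int_0^\infty\frac s\Delta\,g_\Delta(s)\,H^{-1/2}\sin(s\sqrt H)\,ds .$$

Taking kernels and substituting $\zeta=(s^2-d^2)/2$, we get

$$k_\Delta(x,y)=\frac{g_\Delta(d)}\Delta\int_0^\infty e^{-\zeta/\Delta}B(\zeta;x,y)\,d\zeta=g_\Delta(d)\,Q(\Delta,x,y).$$

Theorem 3.1(i) justifies the exchanges of sums and integrals.

**The case of a finite endpoint $l$.** Put $\tilde k_t=g_t(d)Q(t,x,y)$ and suppose that $\tilde k_\Delta=k_\Delta$. For $0<t<\Delta^*$, both kernels solve $2\partial_tk=(\partial_y^2-V)k$. Paired with test functions in $x$ and $y$, their difference is analytic in $t$, and all its derivatives vanish at $t=\Delta$. Hence $\tilde k_t=k_t$ on $(0,\Delta^*)$.

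By (8), $V$ is bounded below on the real axis near $l$. If $\chi$ is a cutoff equal to $1$ near $l$ and of small support, then $\|(\chi f)'\|_2^2\le C(\mathcal E(f)+\|f\|_2^2)$ on $C_c^\infty(I)$. So every element of the form domain tends to $0$ at $l$. This applies to $k_t(x,\cdot)$ for fixed $x$. Thus $Q(t,x,y)\to0$ as $y\to l$, for each $t\in(0,\Delta^*)$.

By Lemma 6.4(c) and (11), $\tau_{\varphi_x}(y-x)Q(t,x,y)$ is holomorphic for $|t|<\Delta^*$ and $y\in\mathbb C$. So $Q(t,x,\cdot)$ is meromorphic, and the constant term of its Laurent series at $l$ is holomorphic in $t$. This term vanishes on $(0,\Delta^*)$. It equals $1$ at $t=0$, since $a_0=1$. This is a contradiction. □

### 6.6 Proof of Theorem 4.1

A function of one of the three kinds that satisfies (7) is monodromy-free and satisfies (9). Sufficiency is thus given by Theorem 3.3(iii).

Conversely, let $\Delta^*>0$. By Theorem 3.3(ii), $V$ is meromorphic and satisfies (7). By Theorem 3.2, $V=-2(\log\tau)''$ with $\tau$ entire and $|\tau(z)|\le Ce^{C|z|^4}$.

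Differentiation in the Lamperti variable is $\sigma\,d/d\xi$ in the original state $\xi$. Hence $V\circ\rho$ and $V'\circ\rho$ are algebraic functions of $\xi$, and $P(V,V')=0$ for some nonzero polynomial $P$. By the classical theorem of Briot, Bouquet and Weierstrass (see [10]), a solution of such an equation that is meromorphic on $\mathbb C$ is rational, rational in some $e^{cz}$, or elliptic.

If $V$ is rational, then $\tau$ has finitely many zeros. By Hadamard's factorization, $\tau=P_1e^{P_2}$ for polynomials $P_1,P_2$ with $\deg P_2\le4$. Thus $V=O(|z|^2)$.

Let $V$ be rational in $e^{cz}$ and unbounded as $\operatorname{Re}(cz)\to+\infty$. In a half-plane without poles, it has a convergent expansion $\sum_{j\le n}v_je^{jcz}$ with $n\ge1$ and $v_n\ne0$. Integrating twice gives

$$\log\tau(z)=-\frac{v_n}{2n^2c^2}e^{ncz}(1+o(1))+O(|z|^2).$$

So $\log|\tau|$ grows exponentially along a suitable half-line, which is impossible. The other end is treated in the same way. □

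### 6.7 Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** (a) If $\mu$ is entire and $\Delta^*>0$, then $\tau$ has no zeros, and $V$ is a polynomial of degree at most two. The function $e^M$ is an entire solution of $\psi''=V\psi$, so it has order at most two. Hence $M$ is a polynomial of degree at most two. The converse follows from Theorem 3.3(iii).

(b) With $U=2\sqrt X/\sigma$ and $q=\delta/2-1$, we have $I=(0,\infty)$ and

$$\mu(z)=\frac{q+1/2}z-\frac{\kappa z}2,\qquad V(z)=\frac{q^2-1/4}{z^2}+\frac{\kappa^2z^2}4-\kappa(q+1).$$

By (7), $V$ is monodromy-free exactly when $q\in\frac12+\mathbb Z$. Apply Theorems 3.3 and 3.4.

(c) The case $\gamma=1$ follows from (a). Otherwise, up to the harmless reflection $z\mapsto-z$, the drift on $(0,\infty)$ is $\mu=c_1z^{-1}+c_2z+c_3z^\beta$, with $\beta=\gamma/(\gamma-1)$ and $c_2c_3\ne0$. So $V$ is a finite sum of powers. If $\Delta^*>0$, it must be a Laurent polynomial with exponents in $[-2,2]$, by (7) and the rational case of Subsection 6.6. For $\gamma>1/2$ we have $|\beta|>1$, and the term $c_3^2z^{2\beta}$ violates this. For $\gamma<1/2$, the term $2c_2c_3z^{\beta+1}$ is the only one with exponent in $(0,1)$, and it violates this too.

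(d) With $U=2/(\sigma\sqrt X)$, the potential is rational and grows like $z^{10}$. Apply Theorem 4.1.

(e) Here $V=\nu^2-\nu(\nu+1)\cosh^{-2}z$. It is even about each pole, with leading coefficient $\nu(\nu+1)$. Apply (7) and Theorems 3.3 and 3.4. □

**Proposition 5.2.** Cauchy's estimates give $|f_k|\le C^{k+1}k!$ near each point of $I$. Suppose that the radius is positive on a set of positive measure. By Lemma 6.2, there are $x_0$ and $t_0>0$ such that $\sum f_k(x_0)t^k$ and $\sum f_k'(x_0)t^k$ converge for $|t|<2t_0$.

Take these series as Cauchy data at $z=x_0$ for $\partial_th=\mathcal Ah$. This equation reads $(e^Mh)_{zz}=(V+2\partial_t)(e^Mh)$. Along a path of length $\ell$ avoiding the poles, the $n$th Picard term is $O(C^nn!\,\ell^{2n}/(2n)!)$ for $|t|\le t_0$. So the solution continues along every such path, with the same $t_0$. By uniqueness of the formal solution at $(0,x_0)$, its Taylor coefficients in $t$ are the $f_k$. Hence $f_k=O(t_0^{-k})$ on every circle avoiding the poles.

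Now compute leading terms, with the pole placed at $0$ in the last two cases.

- If $\mu\sim cz^m$ at infinity with $m\ge2$, then $k!f_k\sim c^k\prod_{j<k}n_j\cdot z^{n_k}$, where $n_j=1+j(m-1)$.
- If $\mu\sim cz^{-m}$ at $0$ with $m\ge2$, the same holds with $n_j=1-j(m+1)$.
- If $\mu\sim c/z$ at $0$, then $k!f_k\sim\prod_{j<k}n_j(c-j)\cdot z^{n_k}$, where $n_j=1-2j$.

In each case $|n_k|\ge k$, and the coefficient of $z^{n_k}$ in $f_k$ has modulus at least $c_0^k$ for some $c_0>0$. Cauchy's estimate on a sufficiently large or small circle contradicts $f_k=O(t_0^{-k})$. □

### 6.8 Proof of Proposition 5.3

Put $\omega=\kappa/2$. In the CIR model, the forward equation for $k_\Delta$ has the classical solution

$$\frac{\omega\sqrt{xy}}{\sinh\omega\Delta}\exp\Big(\omega(q+1)\Delta-\frac\omega2(x^2+y^2)\coth\omega\Delta\Big)\,I_q\Big(\frac{\omega xy}{\sinh\omega\Delta}\Big).$$

Replacing $I_q$ by its asymptotic series gives a formal solution. Uniqueness in (3) then yields the formal identity

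$$Q(\Delta,x,y)=\Phi(\Delta)\sum_{j\ge0}A_j\Big(\frac{\sinh\omega\Delta}{\omega xy}\Big)^j,\qquad A_j=\frac1{2^jj!}\prod_{i=1}^j\big((i-\tfrac12)^2-q^2\big),$$

where $\Phi$ is holomorphic near $0$ and $\Phi(0)=1$. All estimates below are uniform for $\theta\in\Theta$ and $x,y$ in a compact subset of $(0,\infty)$.

Fix $j_0>1+\max_\Theta|q|$. The product formula for the cosine gives, for $j\ge j_0$,

$$A_j=\frac{\cos\pi q}{\pi}\,\frac{(j-1)!}{2^j}\,(1+\epsilon_j),$$

where $\epsilon_j$ is bounded and tends to $0$. The indices $j<j_0$ contribute $O(C^k)$ to $a_k$.

For $j\le k$, Cauchy's estimate on $|\Delta|=k^{-1/2}$ bounds the coefficient of $\Delta^i$ in $\Phi(\Delta)(\sinh(\omega\Delta)/\omega\Delta)^j$ by $Ck^{i/2}$. Also $(k-1)!/(k-i-1)!\ge((k-1)/e)^i$. So for $j_0\le j=k-i<k$, the contribution of $j$ to $a_k$ is at most $(Ck^{-1/2})^i$ times that of $j=k$. Therefore

$$a_k(x,y)=\frac{\cos\pi q}\pi\,\frac{(k-1)!}{(2xy)^k}\,(1+o(1))+O(C^k).$$

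In $\sum_{k\le K}a_k\Delta^k$, the factorial part is dominated by its last term. For large $K$ and all $\theta\in\Theta$, it follows that

$$\Gamma^K(\theta)^{1/2}\ge|\cos\pi q|\,K!\,C^{-K}-C^K .$$

At a point of $\Theta$ where $\delta$ is odd, $\cos\pi q=0$ and $\Gamma^K\le C^K$. The minimizer thus satisfies $|\cos\pi q|\le C^K/K!$. We conclude with $|\cos\pi q|=|\cos(\pi\delta/2)|\ge\operatorname{dist}(\delta,2\mathbb Z+1)$. □
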